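\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand\R{\mathbb R}
\newcommand\E{\operatorname{\mathbb E}}
\newcommand\cE{\mathcal E}
\newcommand\cM{\mathcal M}
\newcommand\cQ{\mathcal Q}
\newcommand\dd{\,\mathrm d}
\newcommand\eps{\varepsilon}
\newcommand\heps{\hat\varepsilon}
\newcommand\hth{\hat\theta}
\newcommand\gf{\varphi}
\newcommand\sA{\mathsf A}
\newcommand\sB{\mathsf B}
\newcommand\one{\mathbf 1}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dcov}{dcov}
\DeclareMathOperator{\Cov}{Cov}
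\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Energy distance and optimal matchings]
{On energy distance, distance covariance and optimal matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For points $x_1,\dots,x_n,y_1,\dots,y_n$ in $\R^d$, the quantity
$2\sum|x_i-y_j|-\sum|x_i-x_j|-\sum|y_i-y_j|$ is non-negative. Up to
normalization, it is the energy distance between the two samples, and also
the sample distance covariance between the points and their labels.
We show that it is at least a positive constant times the cost of an optimal
matching of the two samples. The constant depends only on $d$, and there is no
assumption on the points.

It follows that the smallest energy of a balanced two-colouring of any $2n$
points in $\R^d$ is comparable to the length of their shortest perfect
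matching. We also obtain an extension theorem for Lipschitz functions, and
lower bounds for the distance covariance of random vectors with finite second
moments. The dependence on $d$ cannot be removed, and for $d\ge2$ the
inequality fails if distances are raised to a power $\alpha\in(1,2)$.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Distance covariance was introduced by Sz\'ekely, Rizzo and Bakirov \cite{SRB}
and extended to metric spaces by Lyons \cite{Lyons}. In Euclidean spaces it
detects every kind of dependence, because these spaces have strong negative
type. Janson \cite{Janson} compared its various definitions, and showed that
it is continuous in the Wasserstein metric \cite[Section~4]{Janson}.
We consider the opposite direction: we ask for a quantitative form of strong
negative type, with the Wasserstein distance as a lower bound.

Let $\cM$ be the space of finite signed Borel measures $\sigma$ on $\R^d$ with
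total mass $0$ and a finite first moment. We write $\sigma(f):=\int f\dd\sigma$.

\begin{definition}
The \emph{energy} and the \emph{Kantorovich norm} of $\sigma\in\cM$ are
\begin{align}
\cE(\sigma)&:=-\iint|x-y|\dd\sigma(x)\dd\sigma(y),\\
W(\sigma)&:=\sup\{\sigma(\zeta):\zeta\text{ is $1$-Lipschitz}\}.
\end{align}
\end{definition}

For probability measures $\mu$ and $\nu$, $\cE(\mu-\nu)$ is the energy distance
\cite{SR}, and $W(\mu-\nu)$ is the Wasserstein distance, by the
Kantorovich--Rubinstein theorem \cite{Villani}. We have $\cE\ge0$
\cite{Schoenberg}; in fact, see \cite{SRB,SR},
\begin{equation}\label{fourier}
\cE(\sigma)=c\int_{\R^d}|\hat\sigma(t)|^2\,|t|^{-d-1}\dd t
\end{equation}
with $c=c(d)>0$. Thus $\cE^{1/2}$ is a Hilbert norm, and
$\cE(\delta_x-\delta_y)=2|x-y|$. The inner product of two such dipoles is the
alternating sum of four distances that is used to define distance covariance
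in \cite{Janson}.

Since $\cE$ is quadratic, it cannot dominate $W$ on all of $\cM$. However,
the measures formed from samples have integer weights. Our main result is that
this is enough.

\begin{theorem}\label{T1}
For every $d\ge1$ there is a constant $C_d<\infty$ such that for all $n\ge1$
and all $x_1,\dots,x_n,y_1,\dots,y_n\in\R^d$, not necessarily distinct,
\begin{equation}\label{t1}
\min_{\pi}\sum_{i}|x_i-y_{\pi(i)}|
\le C_d\sum_{i,j}\bigl(2|x_i-y_j|-|x_i-x_j|-|y_i-y_j|\bigr),
\end{equation}
where $\pi$ ranges over all permutations. In other words,
$W(\sigma)\le C_d\,\cE(\sigma)$ for $\sigma=\sum_i(\delta_{x_i}-\delta_{y_i})$.
\end{theorem}

For the empirical distributions $\mu_n,\nu_n$ of any two samples of size $n$,
this gives
\begin{equation}\label{emp}
(C_dn)^{-1}W(\mu_n-\nu_n)\le\cE(\mu_n-\nu_n)\le2W(\mu_n-\nu_n).
\end{equation}
The upper bound is elementary and well known, see e.g.\ \cite{Bottou}.
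The lower bound is attained, up to a constant, on every set of $2n$ points.

\begin{corollary}\label{C1}
Let $x_1,\dots,x_{2n}\in\R^d$, and let $M$ be the smallest total length of a
partition of these points into pairs. Then, with the minimum taken over all
signs $s_i=\pm1$ with sum $0$,
\begin{equation}\label{c1}
C_d^{-1}M\le\min\cE\Bigl(\sum_is_i\delta_{x_i}\Bigr)\le2M.
\end{equation}
\end{corollary}

The energy in \eqref{c1} is $(2n)^2$ times the sample distance covariance of
the pairs $(x_i,s_i)$. The upper bound comes from assigning opposite signs at
random within matched pairs. This design therefore minimizes the expected
distance covariance between covariates and a balanced treatment, up to a factor
depending on $d$. By Crofton's formula, the same energy is a multiple of the
squared $L^2$ discrepancy with respect to half-spaces. Thus \eqref{c1}
determines the order of this discrepancy for each individual point set.

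Theorem~\ref{T1} extends to general measures as follows.

\begin{theorem}\label{T2}
Let $\sigma\in\cM$, let $\sigma_0:=\sum_{i=1}^nc_i(\delta_{x_i}-\delta_{y_i})$
with real $c_i$, and let $L:=\sum_i|x_i-y_i|$. Then
\begin{equation}\label{t2a}
W(\sigma)\le C_d\bigl((2L\cE(\sigma))^{1/2}+2W(\sigma-\sigma_0)\bigr).
\end{equation}
If the $c_i$ are integers, then also
\begin{equation}\label{t2b}
W(\sigma)\le C_d\bigl(\cE(\sigma)+2W(\sigma-\sigma_0)\bigr).
\end{equation}
\end{theorem}

The dual statement is an extension theorem. The last inequality in it bounds
the norm of $f$ in the Cameron--Martin space of L\'evy's Brownian motion on
$\R^d$, which is a Sobolev space of order $(d+1)/2$.

\begin{theorem}\label{T3}
There is $C=C(d)$ with the following property. If $x_i,y_i\in\R^d$,
$L:=\sum_{i=1}^n|x_i-y_i|$ and $\zeta$ is $1$-Lipschitz, then there is a
$C$-Lipschitz function $f$ such that
$f(x_i)-f(y_i)=\zeta(x_i)-\zeta(y_i)$ for all $i$, and
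$\sigma(f)^2\le CL\,\cE(\sigma)$ for all $\sigma\in\cM$.
\end{theorem}

We write $\dcov$ for distance covariance, without a square root, as in
\cite{Janson,Lyons}. For a finite set $A$, let $L(A)$ be the length of its
minimal spanning tree.

\begin{corollary}\label{C2}
Let $X\in\R^d$ and $Y\in\R^{d'}$ have finite second moments, and let
$A\subset\R^d$ and $B\subset\R^{d'}$ be finite and non-empty. For all
$1$-Lipschitz $f$ and $g$, with $C=C(d,d')$,
\begin{multline}
|\Cov(f(X),g(Y))|\le C\bigl(L(A)L(B)\dcov(X,Y)\bigr)^{1/2}\\
+C\norm{\dist(X,A)}_{L^2}\norm{Y-\E Y}_{L^2}
+C\norm{X-\E X}_{L^2}\norm{\dist(Y,B)}_{L^2}.
\end{multline}
\end{corollary}

For an empirical distribution we may let $A$ and $B$ be the sets of observed
values, and then the last two terms vanish.

The closest earlier results that we know concern separated points. If
the points of a sum of dipoles are at mutual distances at least $r$, then its
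energy is at least $c(d)\,r$ times the number of points. Such bounds are the
basis of Alexander's work on half-space discrepancy \cite{Alexander}, see also
\cite{Matousek}, and they follow from Ball's eigenvalue estimate for distance
matrices \cite{Ball}. Theorem~\ref{T1} contains this bound, apart from the value
of the constant, and it remains sharp for points that cluster on any
number of scales. For general distributions there are bounds on $W$ by a power
of $\cE$ that depends on $d$, under moment conditions \cite{MD}.
Rates of empirical approximation in energy distance are studied in \cite{CFFM};
cf.\ Remark~\ref{Rquant}. Finally, the left-hand side of \eqref{t1} is the
minimal connection of Brezis, Coron and Lieb \cite{BCL}, and \eqref{t1}
resembles its known bounds by energies of sphere-valued maps \cite{BCL,BBM}.

\begin{remark}
For $d=1$, Theorem~\ref{T1} is trivial. The distribution function $F$ of
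$\sigma$ is integer-valued, so $\cE=2\int F^2\ge2\int|F|=2W$. For $d\ge2$, the
same argument bounds only the average of $W$ over the one-dimensional
projections of $\sigma$. This average is an $L^1$ norm, and no such norm is
equivalent to $W$, by Naor and Schechtman \cite{NS}.
\end{remark}

\begin{remark}
The idea of the proof is to regard an optimal matching as a flow, and to view
it on larger and larger scales. If the energy is small, then the flow is almost
free of divergence on every scale. We remove the parts that cancel
(Section~\ref{Sflow}), and show that the rest is close to a line at most places
and scales where it is not too thin (Section~\ref{Sflux}). A Lipschitz function
is almost affine along most of these lines (Section~\ref{Ssquare}).
This allows us to sum over all scales without losing a logarithm
(Section~\ref{Spf}).

Lemma~\ref{Lmono} is modelled on the monotonicity formula for stationary
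varifolds \cite{Allard}. The square sums are in the spirit of Jones'
travelling salesman theorem \cite{Jones} and of David and Semmes \cite{DS}.
Jones' theorem concerns connected sets, and Corollary~\ref{C2} uses only the
connected case of Theorem~\ref{T3}. The main difficulty in Theorem~\ref{T1} is
that the segments of a matching need not be connected at all.
\end{remark}

The consequences are proved in Section~\ref{Scons}.
Section~\ref{Sopt} contains counterexamples and open problems.

\section{Some notation}\label{Snot}

$B(x,r)$ is an open ball, and $\norm\mu$ is the total mass of a measure $\mu$.
$C$ and $c$ denote positive constants that depend only on $d$, and the same
holds for the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$.
We say that $f=O(b)$ \emph{smoothly} on a set if $f$ and its derivatives of
each fixed order are $O(b)$ there. (Only finitely many orders are used.)
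Let $N:=d+1$ and $\rho:=1/800$.

For finite measures $\mu,\nu$, and $r>0$, $t\ge1$,
\begin{equation}\label{cover}
\int\frac{\nu(B(x,tr))}{\mu(B(x,r))}\dd\mu(x)\lesssim t^d\norm\nu.
\end{equation}
This follows from Fubini's theorem, by covering $B(y,tr)$ with balls of radius
$r/2$.

In Sections \ref{Snot}--\ref{Spf}, $\sigma=\sum_i(\delta_{x_i}-\delta_{y_i})\ne0$,
and the points are numbered so that the identity is an optimal matching.
We write $\cE=\cE(\sigma)$ and $W=W(\sigma)$, and fix a $1$-Lipschitz function
$\zeta$ with $\sigma(\zeta)=W$. Let $P$ be the vector measure given by
integration along the oriented segments from $y_i$ to $x_i$. Thus
\begin{equation}\label{div}
\sigma(f)=\int\nabla f\cdot\mathrm dP.
\end{equation}
Write $P=\theta_0\mu_0$ with $\mu_0\ge0$ and $|\theta_0|=1$, and let
$L:=\norm{\mu_0}\le W$. The measure $\mu_0$ is a finite sum of length measures
on segments. Hence, for all sufficiently small $R_0>0$,
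\begin{equation}\label{density}
\mu_0(B(x,r))\ge r,\qquad x\in\supp\mu_0,\quad r\le R_0.
\end{equation}
This is the only consequence of integrality that we need.

Let $R_k:=4^kR_0$. We use a large integer $J$ and a small number $\tau>0$,
to be chosen at the end. \emph{No constant depends on $J$, $\tau$ or $R_0$.} Put
\begin{equation}
\Lambda:=J^2L+\cE/\tau,\qquad \eta:=1/\log(1/\tau).
\end{equation}

When we work \emph{at scale $k$}, we divide all lengths by $R_k$, and often
omit the index $k$. The lengths are the coordinates, the values of $\zeta$ and
its approximations, and the masses of $P$ and of the measures $\mu_j,\nu_j$
below. The weights of $\sigma$ are unchanged, so \eqref{div} remains true.
In sums over $k\ge0$, the measures have their original masses. In other words,
an inequality at scale $k$ is multiplied by $R_k$ before it is summed.

At each scale, fix a lattice $\cQ$ and a smooth partition of unity
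$(\psi_q)_{q\in\cQ}$, consisting of translates of one function that depends only
on $d$, with $\supp\psi_q\subset B(q,\rho/8)$. At scale $k$, define
\begin{equation}
\delta(x):=\sup\bigl\{|\sigma(f)|:f\in C_c^\infty(B(x,8)),\ \norm f_{C^N}\le1\bigr\},
\quad \bar\delta_k(q):=\sup_{B(q,\rho)}\delta .
\end{equation}

\begin{lemma}\label{Ldisc}
$\sum_kR_k\sum_{q\in\cQ}\bar\delta_k(q)^2\lesssim\cE$.
\end{lemma}

\begin{proof}
At scale $k$, choose $f_q\in C_c^\infty(B(q,9))$ with $\norm{f_q}_{C^N}\le1$
and $\sigma(f_q)\ge\bar\delta(q)/2$. The finite sum $f:=\sum\bar\delta(q)f_q$
satisfies $\norm f_{H^N}^2\lesssim\sum\bar\delta(q)^2\le2\sigma(f)$. Hence
$\sum\bar\delta(q)^2\lesssim\norm\sigma_{H^{-N}}^2$. In the original units,
\[
R_k\sum_q\bar\delta_k(q)^2\lesssim
\int|\hat\sigma(t)|^2\frac{R_k^{d+1}}{(1+R_k^2|t|^2)^N}\dd t.
\]
The sum of the fractions over $k$ is $O(|t|^{-d-1})$, and \eqref{fourier} applies.
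\end{proof}

\section{Removing cancellation}\label{Sflow}

We replace $P$ by flows of decreasing mass whose directions vary little on the
scale $R_k$. Let $r_k:=4^{-J}R_k$ and $\mu_{-1}:=\mu_0$.

\begin{lemma}\label{Lflow}
There are measures $\mu_0\ge\mu_1\ge\dots$, Borel unit vector fields $\theta_k$,
functions $0\le g_k\le1$ and measures $\nu_k\ge\mu_{k-1}-\mu_{k+1}$ such that
for every smooth vector field $F$,
\begin{equation}\label{approx}
\Bigl|\int F\cdot\mathrm dP-\int F\cdot\theta_k\dd\mu_k\Bigr|
\le r_k\int\sup_{B(x,r_k)}|\nabla F|\,(g_k\dd\mu_k+\mathrm d\nu_k)(x),
\end{equation}
and
\begin{gather}
\sum_k\Bigl(\int g_k^2\dd\mu_k+\norm{\nu_k}\Bigr)\lesssim L,\label{gnu}\\
\sum_k\int\!\!\int_{B(x,8R_k)}\frac{|\theta_k(y)-\theta_k(x)|^2}{\mu_k(B(x,8R_k))}
\dd\mu_k(y)\dd\mu_k(x)\lesssim J^2L.\label{coh}
\end{gather}
\end{lemma}

\begin{proof}
Given $\mu_j$ and $\theta_j$, let $\bar\theta_j(y)$ be the $\mu_j$-mean of
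$\theta_j$ on $B(y,r_j)$, or $0$ if this ball has no mass. Let $p_j(x)$ and
$D_j(x)^2$ be the Lebesgue means of $\bar\theta_j(y)$ and
$|\theta_j(x)-\bar\theta_j(y)|^2$ over $y\in B(x,r_j)$. Define
$\mu_{j+1}:=|p_j|\mu_j$ and $\theta_{j+1}:=p_j/|p_j|$, with
$\theta_{j+1}:=\theta_j$ where $p_j=0$. Then $|\theta_{j+1}-\theta_j|\le2D_j\le4$.
Let $\ell_j:=\norm{\mu_j}-\norm{\mu_{j+1}}$, so $\sum\ell_j\le L$.
By Fubini's theorem and Jensen's inequality,
\begin{multline}\label{Dj}
\int D_j^2\dd\mu_j
=\int\frac{\mu_j(B(y,r_j))}{|B(y,r_j)|}\bigl(1-|\bar\theta_j(y)|^2\bigr)\dd y\\
\le\int(1-|p_j|^2)\dd\mu_j\le2\ell_j.
\end{multline}

The integral $\int F\cdot(\theta_j-p_j)\dd\mu_j$ is obtained by averaging
$F(x)\cdot(\theta_j(x)-\bar\theta_j(y))$ over $y\in B(x,r_j)$ and integrating
in $x$. Since $\theta_j-\bar\theta_j(y)$ has mean zero on $B(y,r_j)$, we may
replace $F(x)$ by $F(x)-F(y)$. The integral is thus at most
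$r_j\int\sup_{B(x,r_j)}|\nabla F|\,D_j\dd\mu_j$ in absolute value.
Summing over $0\le j<k$ yields \eqref{approx} with
\[
g_k:=\sum_{j<k}4^{j-k}D_j,\qquad
\nu_k:=\mu_{k-1}-\mu_{k+1}+2\sum_{j<k}4^{j-k}(\mu_j-\mu_k),
\]
and \eqref{gnu} follows from \eqref{Dj}.

For \eqref{coh}, let $j:=k+J+2$, so $r_j=16R_k$. Let $h(x)\le4$ be the mean of
$|\theta_k(x)-\bar\theta_j|^2$ over $B(x,r_j)$. If $|x-y|<8R_k$, then
$B(x,8R_k)\subset B(y,r_j)$, and hence
$|\theta_k(x)-\theta_k(y)|^2\lesssim h(x)+h(y)$. By \eqref{cover}, the $k$th
term in \eqref{coh} is at most a constant times
\[
\int h\dd\mu_k\le4\norm{\mu_k-\mu_j}+2\int\bigl(|\theta_k-\theta_j|^2+D_j^2\bigr)\dd\mu_j
\lesssim J\sum_{i=k}^j\ell_i .\qedhere
\]
\end{proof}

At scale $k$ and for $x\in\supp\mu$, let $m=m(x):=\mu(B(x,8))$, and define
$\xi=\xi(x)\in[0,1]$ by
\begin{equation}\label{xi}
\xi^2:=1\wedge\Bigl(\frac1m\int_{B(x,8)}\bigl(|\theta-\theta(x)|^2+g^2\bigr)\dd\mu
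+\frac{\nu(B(x,8))}m+\frac{\delta(x)^2}{m^2}\Bigr).
\end{equation}
We have $\int\delta^2m^{-1}\dd\mu\le\sum_q\bar\delta(q)^2$. Hence
Lemmas \ref{Ldisc} and \ref{Lflow} and \eqref{cover} give
\begin{equation}\label{xisum}
\sum_k\int(1\wedge m/\tau)\,\xi^2\dd\mu_k\lesssim\Lambda.
\end{equation}
If $\xi(x)<1$, then \eqref{div} and \eqref{approx} show that for
$f\in C_c^\infty(B(x,7))$,
\begin{equation}\label{test}
\Bigl|\int\theta\cdot\nabla f\dd\mu\Bigr|+\Bigl|\int\theta(x)\cdot\nabla f\dd\mu\Bigr|
\lesssim m\xi\norm f_{C^N}.
\end{equation}

When a point $x$ is given, we write $\partial:=\theta(x)\cdot\nabla$. We call
$x+\R\theta(x)$ the \emph{axis}, and write $y=x+t(y)\theta(x)+y^\perp$ with
$y^\perp$ orthogonal to $\theta(x)$.

\section{The flux}\label{Sflux}

Let $\kappa(h):=\exp(-1/(1-|h|^2))$ for $|h|<1$, and $\kappa(h):=0$ otherwise.
Define smooth functions $\kappa_0,\kappa_1$, supported in the closed unit ball,
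by $\nabla\kappa_0=-h\kappa$ and $\nabla\kappa=-h\kappa_1$. Note that
$\kappa_1>0$ in the open ball. The \emph{flux} is
\begin{equation}
a_k(x,r):=\frac1r\int\kappa\Bigl(\frac{y-x}r\Bigr)\dd\mu_k(y).
\end{equation}
Clearly, $ra_k(x,r)$ increases with $r$. With $\gamma:=1/400$, let
\begin{equation}
\omega(a):=\frac a{a+\tau}(1+a)^{-\gamma},\qquad
\gf(a):=-\int_a^\infty\omega(u)\frac{\mathrm du}u .
\end{equation}
Then $\omega(a)\le1\wedge a/\tau$, and $\omega\ge1/4$ on $[\tau,1]$. Moreover,
\begin{gather}
t^{-\gamma}\omega(a)\le\omega(ta)\le t\,\omega(a),\qquad t\ge1,\label{om1}\\
|\omega(a)-\omega(a')|\le|\gf(a)-\gf(a')|\le|\log(a/a')|,\label{om2}
\end{gather}
and $0\le-\gf(a)\le\log_+(1/a)+1/\gamma$.
We write $\omega_k(x)$ and $\gf_k(x)$ for the values of $\omega$ and $\gf$ at
$a_k(x,R_k)$. At scale $k$, $\omega$ without an argument means $\omega_k(x)$.
By \eqref{xisum},
\begin{equation}\label{omxi}
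\sum_k\int\omega\xi^2\dd\mu_k\lesssim\Lambda.
\end{equation}
Since $\omega_k\le L/(\tau R_k)$ and $\gf$ is bounded for fixed $\tau$, the sums
over $k$ that we absorb below are finite.

The effect of decreasing the measure is small. For $j\le k$, let
$\Xi_{j,k}(x,r):=\gf(a_j(x,r))-\gf(a_k(x,r))$. Then
$0\le\Xi_{j,k}\le(a_j-a_k)/a_k$, so by \eqref{cover},
\begin{equation}\label{switch}
\int\Xi_{j,k}(x,r)\dd\mu_k(x)\lesssim\norm{\mu_j}-\norm{\mu_k}.
\end{equation}

\subsection{Local estimates}
We work at scale $k$. A point $x\in\supp\mu$ is \emph{wild} if
$a(x,16)>2^{1/\gamma}a(x,1)$. It is \emph{tame} if it is not wild and
$\xi(x)<1$. For tame $x$ we have $a(x,r)\asymp m$ for $1\le r\le4$. Define
\begin{equation}
b(r):=\frac1{r^3}\int|y^\perp|^2\kappa_1\Bigl(\frac{y-x}r\Bigr)\dd\mu(y),
\qquad\beta^2:=\frac1m\int_1^4b(r)\dd r,
\end{equation}
and $\eps:=\xi+\beta$. Then $\beta\lesssim1$, and, by considering $3\le r\le4$,
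\begin{equation}\label{beta}
\int_{B(x,2)}|y^\perp|^2\dd\mu(y)\lesssim m\beta^2.
\end{equation}

Call a smooth function $\Phi$ on $(0,\infty)$ \emph{admissible} if
$a^j|\Phi^{(j)}(a)|\lesssim\omega(a)$ for each $j\ge1$. Both $\gf$ and $\omega$
are admissible. Define, where $a(y,1)>0$,
\begin{gather*}
U(y,r):=\int\theta(y')\cdot\nabla_{y'}\Bigl[\kappa_0\Bigl(\frac{y'-y}r\Bigr)\Bigr]\dd\mu(y'),\\
w_\Phi(y):=-\int_1^4\Phi'(a(y,r))U(y,r)\dd r.
\end{gather*}
If $x$ is tame and $1\le r\le4$, then \eqref{test} shows that
\begin{equation}\label{Ua}
U(\cdot,r)=O(m\xi),\qquad\partial a(\cdot,r)=O(m\xi),\qquad\text{smoothly on }B(x,1).
\end{equation}

\begin{lemma}\label{Lmono}
If $x$ is tame and $\Phi$ is admissible, then $\partial w_\Phi(x)=O(\omega\xi)$ and
\begin{multline}
\Phi(a(x,4))-\Phi(a(x,1))\\
=\partial w_\Phi(x)+\int_1^4\Phi'(a(x,r))\,b(r)\frac{\mathrm dr}r+O(\omega\xi\eps).
\end{multline}
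\end{lemma}

\begin{proof}
Write $h=(y-x)/r$, $\theta=\theta(x)$ and $\theta'=\theta(y)$. Differentiation
gives, at $x$,
\[
r\Bigl(\frac{\partial a}{\partial r}+\partial U\Bigr)
=\frac1r\int\Bigl[\bigl(|h|^2-(\theta\cdot h)(\theta'\cdot h)\bigr)\kappa_1(h)
-(1-\theta\cdot\theta')\kappa(h)\Bigr]\dd\mu(y).
\]
Here $1-\theta\cdot\theta'=|\theta-\theta'|^2/2$ and, with $h^\perp=y^\perp/r$,
\[
|h|^2-(\theta\cdot h)(\theta'\cdot h)
=|h^\perp|^2+(\theta\cdot h)^2(1-\theta\cdot\theta')
-(\theta\cdot h)\,(\theta'-\theta)\cdot h^\perp .
\]
By the Cauchy--Schwarz inequality, the right-hand side of the first formula is
therefore $b(r)+O\bigl(m\xi^2+\xi(mb(r))^{1/2}\bigr)$. Multiply by
$\Phi'(a(x,r))/r$ and integrate over $r$. It remains to note that
$\Phi'(a)\partial U=\partial(\Phi'(a)U)+O(\omega\xi^2)$, by \eqref{Ua}.
The bound on $\partial w_\Phi$ also follows from \eqref{Ua}.
\end{proof}

\begin{lemma}\label{Lline}
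If $x$ is tame, then there is $\lambda\in[0,Cm]$ such that for every smooth $f$
that vanishes outside $B(x,1)$,
\begin{equation}
\int f\dd\mu=\lambda\int_{\R}f(x+t\theta(x))\dd t+O(m\eps\norm f_{C^N}).
\end{equation}
\end{lemma}

\begin{proof}
Let $f_1(t):=f(x+t\theta(x))$ and $\psi(y):=\kappa(y^\perp)/\kappa(0)$.
By \eqref{beta}, we may replace $f(y)$ by $f_1(t(y))\psi(y)$. Fix a smooth
probability density $f_0$ supported in $(-1,1)$. Then
$f_1=(\int f_1)f_0+f_2'$ with $f_2$ supported in $[-1,1]$, and
$f_2'(t)\psi=\partial(f_2(t)\psi)$. The result follows from \eqref{test}, with
$\lambda:=\int f_0(t)\psi\dd\mu$.
\end{proof}

Let $0<c_2\le c_1$ be small constants. A tame point is \emph{good} if
$\beta\le c_1$ and $\xi\le c_2$, and $G=G_k$ is the set of good points.
We fix $c_1$, depending only on $d$, so small that the following statements hold
at every good $x$. First, $\lambda\asymp m$, by Lemma~\ref{Lline} with
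$f=\kappa(\cdot-x)$. By the same lemma,
\begin{equation}\label{thick}
\mu(B(y,\rho/8))\gtrsim m\qquad\text{for $y$ on the axis with $|y-x|\le1/2$}.
\end{equation}
Hence $a(y,r)\asymp m$ for $y\in B(x,1/2)$ and $1\le r\le4$. By \eqref{om1} and
\eqref{Ua},
\begin{equation}\label{wsmooth}
\omega_k(y)\asymp\omega\quad\text{and}\quad w_\Phi=O(\omega\xi)\text{ smoothly},
\qquad\text{on }B(x,1/2).
\end{equation}
Finally, Lemma~\ref{Lmono} with $\Phi=\omega$ and the bound
$(\mu_k-\mu_{k+1})(B(x,8))\le m\xi^2$ give
\begin{equation}\label{omratio}
\tfrac12\omega_k(x)\le\omega_{k+1}(x)\le2\omega_k(x).
\end{equation}
The constant $c_2$ is chosen in the proof of Lemma~\ref{Lflux}; the constants
before that point do not depend on it.

\begin{lemma}\label{Lparts}
Let $G'\subseteq G$ be a Borel set, and let $0\le h\le h_0$ be a Borel function
on it. Suppose that $w=O(\omega_k(x)h(x))$ smoothly on $B(x,\rho)$ for every
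$x\in G'$. Then
\begin{equation}
\Bigl|\int_{G'}\theta\cdot\nabla w\dd\mu\Bigr|
\lesssim\int_{G'}\omega\xi h\dd\mu+h_0\int_{(G')^c}\omega\dd\mu.
\end{equation}
\end{lemma}

\begin{proof}
The integral is the sum of $I_q:=\int_{G'}\theta\cdot\nabla(\psi_qw)\dd\mu$ over
the $q$ for which $\supp\psi_q$ meets $G'$. Let $B:=B(q,\rho/4)$ for such a $q$.
By \eqref{thick}, $a(\cdot,1)\asymp\mu(B)$ on $B$. Hence $\omega_k$ is constant
on $B$ up to bounded factors, and $m(x)\asymp\mu(B)$ for all $x\in G'\cap B$.
For each such $x$, \eqref{test} yields
\[
|I_q|\lesssim\omega_k(x)h(x)\bigl(\xi(x)\mu(B)+\mu(B\setminus G')\bigr).
\]
Since $\mu(B)\inf_{G'\cap B}(\xi h)\le\int_{G'\cap B}\xi h\dd\mu+h_0\mu(B\setminus G')$,
the result follows by summing over $q$.
\end{proof}

\subsection{Summing over the scales}
At scale $k$, put
\[
\Delta_k:=\gf(a(x,4))-\gf_k,\qquad
\Delta_k^*:=(\Delta_k-\omega_k)_+,\qquad
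\Gamma_k:=\gf(a(x,16))-\gf_k.
\]

\begin{lemma}\label{Lflux}
If $c_2=c_2(d)$ is small enough, then
\begin{gather}
\sum_k\Bigl(\int_{G_k}\omega_k\eps^2\dd\mu_k+\int_{G_k^c}\omega_k\dd\mu_k
+\int_{G_k^c}\omega_{k+1}\dd\mu_{k+1}\Bigr)\lesssim\Lambda,\label{flux1}\\
\sum_k\Bigl(\int\Delta_k^*\dd\mu_k+\int_{\mathrm{wild}}\Gamma_k\dd\mu_k\Bigr)
\lesssim\Lambda.\label{flux2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal D:=\sum_k\int\Delta_k^*\dd\mu_k$ and
$\mathcal U:=\sum_k\int|\gf_k+\Delta_k|\dd(\mu_k-\mu_{k+1})$.
Write $\Xi:=\Xi_{k,k+1}(x,R_{k+1})$ and $\Xi':=\Xi_{k,k+1}(x,R_{k+2})$.
We have $\gf_{k+1}=\gf_k+\Delta_k-\Xi$ and $\gf\le0$, and
$\int\gf_0\dd\mu_0\ge-CL$ by \eqref{density}. Summing the increments of
$\int\gf_k\dd\mu_k$ and using \eqref{switch}, we obtain
\begin{equation}\label{tele}
\sum_k\int\Delta_k\dd\mu_k+\mathcal U\le CL.
\end{equation}

We next consider the wild points. Since $a(x,4)\ge a(x,1)/4$, \eqref{om1} gives
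\begin{equation}\label{Delta}
\Delta_k^*-3\omega_k\le\Delta_k\le\Delta_k^*+\omega_k .
\end{equation}
Thus, by \eqref{om2},
\begin{equation}\label{omnext}
\omega_{k+1}\le4\omega_k+\Delta_k^*+\Xi .
\end{equation}
Since $\Gamma_k=\Delta_k-\Xi+\Delta_{k+1}+\Xi'$, and also $\Gamma_k\le|\gf_k|$,
we have the two bounds
\[
\Gamma_k\le5\omega_k+2\Delta_k^*+\Delta_{k+1}^*+\Xi',\qquad
\Gamma_k\le\omega_k+\Delta_k^*+|\gf_k+\Delta_k|.
\]
We integrate the first against $\mu_{k+1}$ and the second against
$\mu_k-\mu_{k+1}$. At a wild point, \eqref{om1} gives
$\Gamma_k\ge\omega_k/(2\gamma)=200\,\omega_k$. Consequently,
\begin{equation}\label{wild}
200\sum_k\int_{\mathrm{wild}}\omega_k\dd\mu_k
\le\sum_k\int_{\mathrm{wild}}\Gamma_k\dd\mu_k\le6\mathcal D+2\mathcal U+CL.
\end{equation}

Now fix a scale. At tame points let
$S:=\int_1^4\gf'(a(x,r))b(r)\,\mathrm dr/r\asymp\omega\beta^2$, and let $S:=0$
elsewhere. Then
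\begin{equation}\label{notgood}
\int_{G^c}\omega\dd\mu\le\int_{\mathrm{wild}}\omega\dd\mu
+C\int S\dd\mu+c_2^{-2}\int\omega\xi^2\dd\mu.
\end{equation}
At tame points, Lemma~\ref{Lmono} gives $\Delta=S+O(\omega\xi)$, and hence
$\Delta^*\le S+C\omega\xi^2$. We estimate $\int\Delta\dd\mu$ from below in three
parts. At points that are not tame we use \eqref{Delta}. At tame points outside
$G$ we use $\Delta\ge S-C\omega(c_2+\xi^2/c_2)$. On $G$ we use
Lemma~\ref{Lmono}, the bound $\xi\beta\le c_2\beta^2+\xi^2/c_2$, and
Lemma~\ref{Lparts} with $w=w_\gf$, $h=\xi$ and $h_0=c_2$. Together with
\eqref{notgood}, this gives
\begin{multline*}
\int\Delta\dd\mu\ge(1-Cc_2)\int S\dd\mu+\int_{\text{not tame}}\Delta^*\dd\mu\\
-(3+Cc_2)\int_{\mathrm{wild}}\omega\dd\mu-\frac C{c_2}\int\omega\xi^2\dd\mu.
\end{multline*}
Fix $c_2$ with $Cc_2\le1/2$. Then
\[
\int\Delta\dd\mu\ge\frac14\int(S+\Delta^*)\dd\mu
-4\int_{\mathrm{wild}}\omega\dd\mu-C\int\omega\xi^2\dd\mu.
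\]
We sum over $k$ and use \eqref{omxi}, \eqref{tele} and \eqref{wild}. Since
$24/200<1/4$ and $8/200<1$, we obtain
$\sum_k\int S\dd\mu_k+\mathcal D+\mathcal U\lesssim\Lambda$.
The lemma follows from this and \eqref{omxi}, \eqref{switch},
\eqref{omnext}--\eqref{notgood}.
\end{proof}

\section{A square function estimate}\label{Ssquare}

We use a variant of Rvachev's function \cite{Rvachev}. Let $\kappa_2$ be the
density of $\sum_{j\ge1}3\cdot4^{-j}U_j$, where the $U_j$ are independent and
uniform on $[-1,1]$. It is smooth, even, supported in $[-1,1]$, and equal to
$2/3$ on $[-1/2,1/2]$. Furthermore,
\begin{equation}\label{refine}
\frac14\kappa_2\Bigl(\frac t4\Bigr)=\frac16\int_{-3}^3\kappa_2(t-u)\dd u.
\end{equation}
At scale $k$, define, wherever the denominators do not vanish,
\begin{gather*}
M_rf(y):=\frac{\int\kappa_2(|y'-y|/r)f(y')\dd\mu(y')}{\int\kappa_2(|y'-y|/r)\dd\mu(y')},\\
z=z_k:=M_{8\rho}\zeta,\qquad z^+:=M_{32\rho}\zeta,\qquad
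\hth:=\frac{M_{8\rho}\theta}{|M_{8\rho}\theta|},\qquad s:=\hth\cdot\nabla z.
\end{gather*}
Thus $z_{k+1}$ is $z^+$ with $\mu_{k+1}$ in place of $\mu_k$. Let $\Pi=\Pi_k$ be
the result of applying $M_{8\rho}$ to the identity map. With $l:=24\rho$, let
\begin{gather*}
\sA f(y):=\frac1{2l}\int_{-l}^lf(y+u\hth(y))\dd u,\\
\sB f(y):=\frac12\int_{-l}^l\Bigl(\operatorname{sgn}u-\frac ul\Bigr)f(y+u\hth(y))\dd u,
\end{gather*}
and let $V:=\sA(s^2)-(\sA s)^2\ge0$. None of these functions depends on a base
point.

Now let $x$ be good. Define the tubes
\[
T:=\{y:|t(y)|\le1/4,\ |y^\perp|\le2\rho\},\qquad T_0:=T\cap\{|t|\le1/20\}.
\]
Let $\zeta_0$ be the affine function of $t(y)$ that is closest to $\zeta$ in
$L^2(B(x,1/10),\mu)$, and put
\begin{equation}
\heps:=\eps+\Bigl(\frac1m\int_{B(x,1/10)}|\zeta-\zeta_0|^2\dd\mu\Bigr)^{1/2}.
\end{equation}
Then $\heps\lesssim1$, and the slope of $\zeta_0$ is $O(1)$ by \eqref{thick}.

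\begin{lemma}\label{Lz}
Let $x$ be good.
\begin{enumerate}
\item[(i)] Smoothly on $T$: $\nabla z$ and $\nabla z^+$ are $O(1)$,
$\hth-\theta(x)=O(\xi)$, $z_{k+1}-z^+=O(\xi^2)$, and
$\Pi(y)-x-t(y)\theta(x)=O(\eps)$.
\item[(ii)] Smoothly on $T_0$: $z-\zeta_0$ and $z^+-\zeta_0$ are $O(\heps)$.
\item[(iii)] The components of $\nabla z(x)$ and $\nabla z^+(x)$ orthogonal to
$\theta(x)$ are $O(\beta)$, and $z^+(x)-\sA z(x)=O(\eps)$.
\end{enumerate}
\end{lemma}

By (i), if $c_2$ is small, the segments that define $\sA$ and $\sB$ on
$B(x,\rho)$ lie in $T_0$. We assume this.

\begin{proof}
Let $r\in\{8\rho,32\rho\}$. By \eqref{thick}, the denominator of $M_r$ is
$\gtrsim m$ on $T$. Hence, smoothly on $T$ or on $T_0$,
$M_rf=O(m^{-1}\int|f|\dd\mu)$, where the integral is over $B(x,1/2)$ or
$B(x,1/10)$, respectively. We apply this to $\zeta-\zeta(x)$,
$\theta-\theta(x)$, $y^\perp$ and $\zeta-\zeta_0$. Moreover,
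$M_rt-t=O(\eps)$ smoothly on $T$. This follows from Lemma~\ref{Lline}, because
the integral of $\kappa_2(|y'-y|/r)(t(y')-t(y))$ over $y'$ in the axis is $0$
for every $y$. Replacing $\mu_k$ by $\mu_{k+1}$ changes the integrals in
$M_r(\zeta-\zeta(x))$ by $O(m\xi^2)$. This proves (i) and (ii).

The derivatives of $\kappa_2(|y'-y|/r)$ at $y=x$ in directions orthogonal to the
axis are $O(|y'^\perp|)$, so the first part of (iii) follows from \eqref{beta}.
For the second part, assume $\zeta(x)=0$. In $\sA z(x)$ we may replace $\hth(x)$
by $\theta(x)$, with an error $O(\xi)$. At the points of the axis that then
occur, the denominator of $M_r$ is $\lambda r+O(m\eps)$. Thus
$z^+(x)-\sA z(x)=\lambda^{-1}\int K\zeta\dd\mu+O(\eps)$, where $K$ is a
Lipschitz function supported in $B(x,1)$. By \eqref{refine}, $K$ vanishes on the
axis, and \eqref{beta} applies again.
\end{proof}

\begin{lemma}\label{Ldiss}
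At each scale there is a function $w$ such that for every good $x$,
$w=O(\omega\heps)$ smoothly on $B(x,\rho)$, and, at $x$,
\begin{equation}\label{diss}
\omega(a(x,4))|\nabla z^+|^2-\omega|\nabla z|^2
=-\omega V+\partial w+O(\omega\eps\heps).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $\equiv$ denotes equality at $x$ up to $O(\eps\heps)$.
On $T_0$, both $\nabla z$ and $\nabla z^+$ are within $O(\heps)$ of a bounded
multiple of $\theta(x)$. Since $|\hth|=1$, their inner products with
$\hth-\theta(x)$ and with $\partial\hth$ are $O(\xi\heps)$, even if the factors
are evaluated at different points of $T_0$. With $s^+:=\hth\cdot\nabla z^+$,
the chain rule and Lemma~\ref{Lz}(iii) now give
\[
|\nabla z|^2\equiv s^2,\qquad|\nabla z^+|^2\equiv(s^+)^2,\qquad
s^+\equiv\partial z^+,\qquad\sA s\equiv\partial\sA z .
\]

Let $f:=z^+-\sA z$ and $h:=s^++\sA s$. Since $\sA\zeta_0=\zeta_0$, both $f$ and
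$\nabla h$ are $O(\heps)$ smoothly on $B(x,\rho)$. Also $f(x)=O(\eps)$. Hence
\[
(s^+)^2-(\sA s)^2\equiv h\,\partial f\equiv\partial(hf).
\]
Next, $\nabla(s^2)=O(\heps)$ smoothly on $T_0$. The operator $\sB$ annihilates
constants, so $\sB(s^2)=O(\heps)$ smoothly on $B(x,\rho)$. The chain rule and an
integration by parts in $u$ give $\partial\sB(s^2)\equiv\sA(s^2)-s^2$. Therefore
\[
|\nabla z^+|^2-|\nabla z|^2\equiv-V+\partial\bigl(hf+\sB(s^2)\bigr).
\]
We have $\partial\omega_k(x)=O(\omega\xi)$ by \eqref{Ua}, and
$\omega(a(x,4))-\omega=\partial w_\omega+O(\omega\eps^2)$ by Lemma~\ref{Lmono}.
Since $\partial|\nabla z^+|^2=O(\heps)$, the result follows with
$w:=\omega_k\cdot(hf+\sB(s^2))+w_\omega|\nabla z^+|^2$.
\end{proof}

\begin{lemma}\label{Lsquare}
$\sum_k\int_{G_k}\omega_k\heps^2\dd\mu_k\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Denote this sum by $\mathcal N$, and let
$\mathcal V:=\sum_k\int_{G_k}\omega_kV\dd\mu_k$.

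\emph{Step 1.} Let $I_k:=\int\omega_k\,(|\nabla z_k|^2\wedge C')\dd\mu_k$,
where the constant $C'$ exceeds $|\nabla z_k|^2$ at all good points. Then
$I_k\ge0$ and $I_0\lesssim L$. Since $\mu_{k+1}\le\mu_k$, Lemma~\ref{Lz}(i) shows
that $I_{k+1}-I_k$ is at most the $\mu_k$-integral over $G_k$ of the left-hand
side of \eqref{diss}, plus
\[
C\int\omega\xi^2\dd\mu_k+C\int_{G_k^c}\omega_{k+1}\dd\mu_{k+1}.
\]
By Lemmas \ref{Ldiss}, \ref{Lparts} and \ref{Lflux}, and the Cauchy--Schwarz
inequality,
\begin{equation}\label{Vbound}
\mathcal V\lesssim\Lambda+\sum_k\int_{G_k}\omega\eps\heps\dd\mu_k
\lesssim\Lambda+(\Lambda\mathcal N)^{1/2}.
\end{equation}

\emph{Step 2.} Let $e_k:=|z_k-\zeta|/R_k\le1$ on $\supp\mu_k$, in the original
units. At a good point and at scale $k$,
$\sA z-z=\sB s+O(\xi)=O(V^{1/2}+\xi)$. By Lemma~\ref{Lz},
$4e_{k+1}\le e_k+C(V^{1/2}+\eps)$. Using \eqref{omratio}, we obtain
\[
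\omega_{k+1}e_{k+1}^2\le\tfrac14\omega_ke_k^2+C\omega_k(V+\eps^2)\qquad\text{on }G_k.
\]
Integrating and summing, and using \eqref{flux1} on $G_k^c$, we find
\begin{equation}\label{ebound}
\sum_k\int\omega_ke_k^2\dd\mu_k\lesssim\Lambda+\mathcal V.
\end{equation}

\emph{Step 3.} Let $x$ be good, and let $f(t):=z(x+t\theta(x))$. If
$|t(y)|\le1/7$ and $|y^\perp|\le\rho$, then Lemma~\ref{Lz}(i) gives
\[
s(y+u\hth(y))=f'(t(y)+u)+O(|y^\perp|+\xi(x)),\qquad|u|\le l.
\]
Hence the variance of $f'$ on $[t(y)-l,t(y)+l]$ is
$O(V(y)+|y^\perp|^2+\xi(x)^2)$; here $V(y)\lesssim1$.
We average this over $y\in B(x+8i\rho\,\theta(x),\rho/8)$, for the integers $i$
with $|8i\rho|\le1/8$, using \eqref{thick} and \eqref{beta}. Intervals that
correspond to consecutive values of $i$ overlap in length at least $l$. Thus the
variance of $f'$ on $[-1/10,1/10]$ is at most a constant times
\[
\eps(x)^2+\frac1m\int_T(V\one_G+\one_{G^c})\dd\mu.
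\]
The square root of this variance bounds the uniform distance from $f$ to an
affine function on $[-1/10,1/10]$. Moreover,
$|\zeta(y)-f(t(y))|\le e_k(y)+C|y^\perp|$ for $y\in B(x,1/10)\cap\supp\mu$.
(This is trivial when $|y^\perp|>\rho$.) Consequently,
\[
\heps(x)^2\lesssim\eps(x)^2+\frac1m\int_{B(x,1/2)}(e_k^2+V\one_G+\one_{G^c})\dd\mu.
\]
By \eqref{wsmooth}, \eqref{cover}, \eqref{flux1} and \eqref{ebound}, it follows
that $\mathcal N\lesssim\Lambda+\mathcal V$. This and \eqref{Vbound} prove the
lemma.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{Spf}

\subsection{Two lemmas}
Let $G_k':=G_k\cap G_{k+1}$. Let $\Theta_k:=(\heps_k+\eps_{k+1})^2$ on $G_k'$,
and $\Theta_k:=1$ elsewhere. Then $\Theta_k\lesssim1$. By \eqref{omratio},
\eqref{flux1}, Lemma~\ref{Lsquare} and $\sum_k\norm{\mu_k-\mu_{k+1}}\le L$,
\begin{equation}\label{Theta}
\sum_k\int\omega_k\Theta_k\dd\mu_k\lesssim\Lambda.
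\end{equation}

The first lemma concerns thin parts of the flow that are close to thicker parts.
At scale $k$, let
\begin{gather*}
m_-(x):=\mu_k(B(x,\rho/16)),\qquad m_+(x):=\mu_{k-1}(B(x,8)),\\
\Omega:=\gf(m_+)-\gf(m_-).
\end{gather*}

\begin{lemma}\label{LOmega}
There is a constant $C_*$ such that $\Omega^*:=(\Omega-C_*)_+$ satisfies
$\sum_k\int\Omega^*\dd\mu_k\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Fix $j$ with $4^{-j}\le\rho/16$. Then $a(x,4^{-j})\lesssim m_-$ and
$m\lesssim a(x,16)$. Hence, by \eqref{om2},
\[
\Omega\le C+\frac{m_+-m}m+\Gamma_k+\bigl(\gf_k-\gf(a_k(x,R_{k-j}))\bigr).
\]
The second term contributes $O(L)$, by \eqref{cover}. The third is at most $C$
except at wild points, where \eqref{flux2} applies. We have
$\gf_{i+1}-\gf_i\le\Delta_i\le1+\Delta_i^*$. Thus, for $k\ge j$, the last term is
at most $j+\sum_{i=k-j}^{k-1}\Delta_i^*+\Xi_{k-j,k}(x,R_{k-j})$. For $k<j$ it is
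at most $C+\Xi_{0,k}(x,R_{k-j})$, by \eqref{density}. Now use \eqref{flux2} and
\eqref{switch}.
\end{proof}

At scale $k$, call $q\in\cQ$ \emph{heavy} if $\mu(B(q,\rho/4))\ge\tau$, and
\emph{light} otherwise. Let $\bar\Theta_k(q)$ be the infimum of $\Theta_k$ on
$B(q,\rho/2)$.

\begin{lemma}\label{Lheavy}
$\sum_kR_k\sum_{q\text{ heavy}}\bar\Theta_k(q)\lesssim\Lambda/\tau$.
\end{lemma}

\begin{proof}
The weight in \eqref{Theta} is small near very large masses, so we pass to
smaller radii. For $i\ge0$, let $\omega_{k,i}(x):=\omega(a_k(x,R_{k-i}))$. By
\eqref{omratio}, $\omega_j\le2\omega_{j+1}+\omega_j\one_{G_j^c}$. For $k\ge i$,
this and \eqref{om2} give
\[
\omega_{k,i}\le\Xi_{k-i,k}(x,R_{k-i})+2^i\omega_k
+\sum_{j=k-i}^{k-1}2^{j-k+i}\omega_j\one_{G_j^c}.
\]
For $k<i$ we use $\omega_{k,i}\le1$. By \eqref{switch}, \eqref{flux1} and
\eqref{Theta},
\begin{equation}\label{back}
\sum_k\int\omega_{k,i}\Theta_k\dd\mu_k\lesssim2^i\Lambda.
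\end{equation}

Let $q$ be heavy at scale $k$. Fix $i_0$ with $4^{-i_0}\le\rho/8$. Let $B_p$ be
the ball about $q$ with radius $\rho/4+\sum_{0\le j<p}4^{-i_0-j}<\rho/2$.
Let $K:=4^{d+3}$, and let $p\ge0$ be the first index with
$\mu(B_{p+1})\le K\mu(B_p)$. Then $M:=\mu(B_p)\ge K^p\tau$.

Put $i:=i_0+p$ and $r:=4^{-i}$. On $B_p$ we have $a(x,r)\le KM/r$. By covering
$B_p$ with $O(r^{-d})$ balls of radius $r/4$, we see that
$a(x,r)\gtrsim r^{d-1}M\gtrsim\tau$ on a subset of $B_p$ of mass at least $M/2$.
Hence, since $K\ge256$,
\[
\int_{B_p}\omega_{k,i}\dd\mu\gtrsim M(1+4^pM)^{-1/2}
\gtrsim2^{-p}K^{p/2}\tau\gtrsim8^i\tau .
\]
Thus $\bar\Theta_k(q)\lesssim\tau^{-1}\sum_{i\ge0}8^{-i}
\int_{B(q,\rho/2)}\omega_{k,i}\Theta_k\dd\mu$, and \eqref{back} completes the
proof.
\end{proof}

\subsection{The test functions}
Let $H$ be a smooth non-decreasing function with $H=0$ on $[0,\tau^{1/2}]$ and
$H=1$ on $[\tau^{1/4},\infty)$. We take it to be a fixed function of
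$\eta\log a$. Then $H/\eta$ is admissible, and
$|H(a)-H(a')|\lesssim\eta|\gf(a)-\gf(a')|$.

At scale $k$, let $f^\circ$ denote the convolution of $f$ with a fixed smooth
probability density supported in $B(0,8\rho)$. Choose $0\le\Psi\le1$ with bounded
derivatives, equal to $1$ within distance $\rho$ of $G_k$ and supported at
distance less than $2\rho$ from $G_k$. With $\tilde a_k:=a_{k-1}(\cdot,R_k)$,
define
\begin{equation}
Z_k:=\Psi z_k+(1-\Psi)\zeta^\circ,\qquad
\chi_k:=\Psi\,H(\tilde a_k\circ\Pi_k)+(1-\Psi)\,H(\tilde a_k)^\circ .
\end{equation}
By Lemma~\ref{Lz}, $|Z_k-\zeta|\lesssim1$, and $\nabla Z_k$ and $\chi_k$ are
$O(1)$ smoothly on $\R^d$. The derivatives of $H(\tilde a_k\circ\Pi_k)$ are
$O(\eta)$ on $\supp\Psi$.

Let $x$ be good. Then $\tilde a_k=a(\cdot,1)+O(m\xi^2)$ smoothly near $x$. Thus
\eqref{Ua} and Lemma~\ref{Lz}(i) show that
$\tilde a_k\circ\Pi=\tilde a_k(x)+O(m\eps)$ smoothly on $B(x,\rho)$. At $x$
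itself the error is $O(m\eps^2)$, because $\Pi(x)-x=O(\eps)$, and
$\nabla\tilde a_k(x)=O(m\eps)$ by \eqref{Ua} and \eqref{beta}. Hence
\begin{equation}\label{chigood}
\begin{aligned}
\chi_k-H(\tilde a_k(x))&=O(\eta\omega\eps)\quad\text{smoothly on }B(x,\rho),\\
\chi_k(x)-H(\tilde a_k(x))&=O(\eta\omega\eps^2).
\end{aligned}
\end{equation}

Next, let $x\in\supp\mu_k$ be arbitrary. On $B(x,1/8)$, the functions $\chi_k$
and $\chi_{k+1}$ use only the values of $\tilde a_k$ and $\tilde a_{k+1}$ on
$B(x,1/4)$. These values, and $a(x,1)$, lie in an interval $[cm_-,m_+]$.
Call $x$ \emph{active} if $H$ is not constant on this interval. Then, smoothly on
$B(x,1/8)$,
\begin{equation}\label{chiall}
\chi_j-H(m_+)=O\bigl(\eta(1+\Omega)\one_{\mathrm{active}}\bigr),\qquad j=k,k+1.
\end{equation}
Furthermore, for small $\tau$,
\begin{equation}\label{active}
(1+\Omega)\one_{\mathrm{active}}\lesssim\omega+\Omega^*.
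\end{equation}
This is clear if $\Omega\ge C_*+1$. Otherwise, for active $x$, the interval
$[cm_-,m_+]$ meets $[\tau^{1/2},\tau^{1/4}]$, and $\gf$ increases by $O(1)$ on
it. Since $\omega\ge1/4$ on $[\tau,1]$, the interval is contained in $[\tau,1]$,
and thus $\omega_k(x)\ge1/4$.

\subsection{Conclusion}
In the original units, let $Q_k:=\int\chi_k\nabla Z_k\cdot\mathrm dP$. For large
$k$ we have $\tilde a_k\le L/R_k<\tau^{1/2}$, so $Q_k=0$. For small $\tau$,
\eqref{density} shows that $\chi_0=1$ on $\supp\mu_0$. Hence
$Q_0=\sigma(Z_0)=W+O(nR_0)$.

We work at scale $k$, and assume $4^{-J}\le\rho/16$. Put
\[
v:=Z_k-Z_{k+1},\qquad F:=(\chi_k-\chi_{k+1})\nabla Z_{k+1}-v\nabla\chi_k .
\]
Split $\chi_kv=f_1+f_2$, where $f_1$ and $f_2$ are the sums of $\psi_q\chi_kv$
over the heavy and the light $q$, respectively. By \eqref{div},
\begin{equation}\label{three}
Q_k-Q_{k+1}=\sigma(f_1)+\sigma(f_2)+\int F\cdot\mathrm dP .
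\end{equation}
The functions $v$, $F$, $f_1$ and $f_2$ are $O(1)$ smoothly on $\R^d$. We
estimate the sum over $k$ of each term in \eqref{three}.

\emph{The first term.} If $x\in G_k'$, then $v=z_k-z_{k+1}=O(\heps)$ smoothly on
$B(x,\rho)$, by Lemma~\ref{Lz}. Hence
$|\sigma(\psi_q\chi_kv)|\lesssim\bar\delta_k(q)\bar\Theta_k(q)^{1/2}$ for every
$q$. By Lemmas \ref{Ldisc} and \ref{Lheavy}, the total contribution is
$O((\Lambda\cE/\tau)^{1/2})$.

\emph{The second term.} If $f_2$ does not vanish identically on $B(x,\rho/16)$,
then $m_-(x)<\tau$ and $m_+(x)>\tau^{1/2}$. Then $\Omega\ge1/(8\eta)$, so
$\Omega^*\gtrsim1/\eta$ for small $\tau$. Thus $f_2=O(\eta\Omega^*(x))$ smoothly
on $B(x,\rho/16)$, for every $x\in\supp\mu_k$. By \eqref{div}, \eqref{approx},
\eqref{gnu} and Lemma~\ref{LOmega}, the total contribution is
$O((\eta+4^{-J})\Lambda)$.

\emph{The third term.} For $x\in\supp\mu_k\setminus G_k'$, \eqref{chiall} and
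\eqref{active} give
\begin{equation}\label{Fbad}
F=O\bigl(\eta(\omega\Theta+\Omega^*)\bigr)\qquad\text{smoothly on }B(x,\rho).
\end{equation}
For $x\in G_k'$, we use \eqref{chigood} at the scales $k$ and $k+1$, and
Lemma~\ref{Lmono} with $\Phi=H/\eta$. Note that $\tilde a_{k+1}(x)=a(x,4)$ and
$\tilde a_k(x)=a(x,1)+O(m\xi^2)$. We obtain
\begin{equation}\label{Fgood}
F=O(\eta\omega\Theta^{1/2})\qquad\text{smoothly on }B(x,\rho),
\end{equation}
and also $\chi_k(x)-\chi_{k+1}(x)=-\partial w_H(x)+O(\eta\omega\Theta)$. By
Lemma~\ref{Lz}, the function $s^+=\hth\cdot\nabla z^+$ satisfies
$\partial Z_{k+1}(x)=s^+(x)+O(\heps)$ and $\partial s^+(x)=O(\heps)$. Also
$v\,\partial\chi_k=O(\eta\omega\Theta)$ at $x$. Hence
\[
F(x)\cdot\theta(x)=-\partial(s^+w_H)(x)+O(\eta\omega\Theta).
\]
We apply Lemma~\ref{Lparts} on $G_k'$ to $s^+w_H/\eta$, with $h=\xi$. Together
with \eqref{Fbad}, this gives
\[
\Bigl|\int F\cdot\theta\dd\mu\Bigr|\lesssim\eta\int(\omega\Theta+\Omega^*)\dd\mu.
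\]
By \eqref{approx}, \eqref{Fbad} and \eqref{Fgood}, replacing $\theta\mu$ by $P$
changes the integral by at most a constant times
\[
4^{-J}\Bigl(\int(\omega\Theta+g^2+\Omega^*)\dd\mu+\norm\nu\Bigr).
\]
By \eqref{Theta}, \eqref{gnu} and Lemma~\ref{LOmega}, the total contribution is
$O((\eta+4^{-J})\Lambda)$.

Summing \eqref{three} and letting $R_0\to0$, we have shown that
\begin{equation}
W\le C(\eta+4^{-J})\Lambda+C(\Lambda\cE/\tau)^{1/2},
\qquad\Lambda\le J^2W+\cE/\tau .
\end{equation}
Choose first $J$ and then $\tau$, both depending only on $d$, such that
$C(\eta+4^{-J})J^2\le1/2$. Then $W\lesssim\cE+(W\cE)^{1/2}$, and thus
$W\lesssim\cE$. \qed

\section{Consequences}\label{Scons}

\begin{proof}[Proof of Corollary \ref{C1}]
A matching of the positive points with the negative points is a partition into
pairs, so the lower bound follows from Theorem~\ref{T1}. The upper bound is
standard, cf.\ \cite{Matousek}. Take an optimal partition into pairs, and orient
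the pairs independently at random. The resulting dipoles are independent with
mean zero, so the expected energy is $2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\pi$ be an optimal coupling of the positive and negative parts of
$\sigma-\sigma_0$. Let $\{(X_j,Y_j)\}$ be a Poisson process with the finite
intensity measure $\pi$. Independently, round each $c_i$ at random to one of the
neighbouring integers $c_i'$, with $\E c_i'=c_i$. Then
\[
\sigma':=\sum_ic_i'(\delta_{x_i}-\delta_{y_i})+\sum_j(\delta_{X_j}-\delta_{Y_j})
\]
has integer weights and mean $\sigma$. Since $\cE^{1/2}$ is a Hilbert norm,
\begin{equation}\label{round}
\E\cE(\sigma')=\cE(\sigma)+2\sum_i\Var(c_i')|x_i-y_i|+2W(\sigma-\sigma_0).
\end{equation}
By convexity and Theorem~\ref{T1},
$W(\sigma)\le\E W(\sigma')\le C_d\E\cE(\sigma')$. If the $c_i$ are integers, this
is \eqref{t2b}. In general $\Var(c_i')\le1/4$. Applying the bound to $t\sigma$ and
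$t\sigma_0$ gives
\[
W(\sigma)\le C_d\bigl(t\cE(\sigma)+L/(2t)+2W(\sigma-\sigma_0)\bigr),
\]
and \eqref{t2a} follows by optimizing over $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Define a seminorm on $\cM$ by
\[
\norm\sigma_*:=\inf\bigl\{(L\cE(\sigma_1))^{1/2}+W(\sigma_2):\sigma=\sigma_1+\sigma_2\bigr\}.
\]
Let $\sigma_0=\sigma_1+\sigma_2$ lie in the span of the dipoles
$\delta_{x_i}-\delta_{y_i}$. Applying \eqref{t2a} to $\sigma_1$, we find
$|\sigma_0(\zeta)|\le W(\sigma_0)\le C\norm{\sigma_0}_*$. By the Hahn--Banach
theorem, $\sigma_0\mapsto\sigma_0(\zeta)$ extends to a linear functional $S$ on
$\cM$ with $|S(\sigma)|\le C\norm\sigma_*$. The function
$f(x):=S(\delta_x-\delta_0)$ is $C$-Lipschitz. The finitely supported measures
are dense for the norm $W$, so $S(\sigma)=\sigma(f)$ for all $\sigma\in\cM$.
Thus $f$ has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
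Let $\Phi(x):=\delta_x-\delta_0$, regarded as an element of the completion of
$\cM$ for the norm $\cE^{1/2}$. Define $\Phi'$ on $\R^{d'}$ in the same way. Since
$\norm{\Phi(x)-\Phi(x')}^2=2|x-x'|$, \cite[Proposition~3.7]{Lyons} or
\cite[Section~7]{Janson} gives, in the Hilbert tensor product,
\[
\dcov(X,Y)=\norm{\E[\Phi(X)\otimes\Phi'(Y)]-\E\Phi(X)\otimes\E\Phi'(Y)}^2.
\]
Apply Theorem~\ref{T3} to the edges of a minimal spanning tree of $A$. After
adding a constant, we obtain a $C$-Lipschitz function $\tilde f$ that equals $f$
on $A$. It has the form $\tilde f=\langle\Phi,u\rangle+\text{const}$ with
$\norm u^2\le CL(A)$. Define $\tilde g$ similarly. Then
$\Cov(\tilde f(X),\tilde g(Y))^2\le CL(A)L(B)\dcov(X,Y)$. The remaining terms are
$\Cov((f-\tilde f)(X),g(Y))$ and $\Cov(\tilde f(X),(g-\tilde g)(Y))$. They are
bounded by the Cauchy--Schwarz inequality, since
$|f-\tilde f|\le C\dist(\cdot,A)$ and $|g-\tilde g|\le C\dist(\cdot,B)$.
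\end{proof}

\begin{remark}\label{Rquant}
For a probability measure $\mu$ with a finite first moment, let $w_n(\mu)$ be the
infimum of $W(\mu-\mu_n)$ over all empirical measures $\mu_n$ of $n$ points.
Applying \eqref{t2b} to $n(\mu-\nu)$ gives, for every $n$,
\begin{equation}\label{quant}
W(\mu-\nu)\le C_d\bigl(n\cE(\mu-\nu)+2w_n(\mu)+2w_n(\nu)\bigr).
\end{equation}
Suppose that $w_n(\mu)$ is of exact order $n^{-1/s}$ for some $s>0$. Take
$\nu=\mu_n$ and replace $n$ in \eqref{quant} by a large fixed multiple of $n$.
This shows that every $\mu_n$ has $\cE(\mu-\mu_n)\ge c(\mu)n^{-1-1/s}$.
Stratified sampling along a nearly optimal transport plan attains this order.
No other regularity of $\mu$ is needed.
\end{remark}

\section{Optimality and open problems}\label{Sopt}

The first example shows that $C_d$ must tend to infinity with $d$. Hence
Theorem~\ref{T1} does not extend to infinite-dimensional Hilbert spaces, although
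these have strong negative type \cite{Lyons,Janson}.

\begin{example}
Let $\sigma:=\sum_{x\in\{0,1\}^d}(-1)^{x_1+\dots+x_d}\delta_x$. Then
$W(\sigma)=2^{d-1}$. The formula
$|x|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}\dd t$ gives
\[
\frac{\cE(\sigma)}{W(\sigma)}=\frac1{\sqrt\pi}\int_0^\infty(1-e^{-t})^d\,t^{-3/2}\dd t,
\]
which tends to $0$ as $d\to\infty$, by dominated convergence.
\end{example}

Distance covariance characterizes independence also when $|x-y|$ is replaced by
$|x-y|^\alpha$ with $0<\alpha<2$ \cite{SRB,Janson}. For \eqref{t1}, no exponent
in $(1,2)$ is possible when $d\ge2$.

\begin{example}
Let $1<\alpha<2$, and let $\cE_\alpha$ be the energy defined by $|x-y|^\alpha$.
In $\R^2$, let $\sigma_0$ be the uniform distribution on
$\{1,\dots,l\}\times\{0\}$ minus the uniform distribution on
$\{1,\dots,l\}\times\{1\}$. If $D$ is the difference of two independent uniform
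elements of $\{1,\dots,l\}$, then
\[
\cE_\alpha(\sigma_0)=2\E\bigl[(D^2+1)^{\alpha/2}-|D|^\alpha\bigr]\to0
\qquad\text{as }l\to\infty.
\]
Write $\sigma_0$ as $\delta_{(1,0)}-\delta_{(1,1)}$ plus a real linear combination
of at most $2lK$ dipoles of length $1/K$, each within one of the two horizontal
lines. Round the coefficients at random, as in \eqref{round}. This increases the
expected energy by at most $lK^{1-\alpha}$.

Taking first $l$ and then $K$ large, we obtain measures with integer weights and
arbitrarily small $\cE_\alpha$. They have mass $1$ on one line and mass $-1$ on
the other. Hence every matching contains a pair at distance at least $1$.
\end{example}

Our proof gives no useful numerical value of $C_d$.

\begin{problem}
What is the order of growth of the best constant $C_d$ in \eqref{t1}?
\end{problem}

Theorem~\ref{T1} uses integrality in one variable only. A version in two variables
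would apply to differences between the empirical distributions of a sample
$(X_i,Y_i)$ and of its permutations.

\begin{problem}
Let $\sigma$ be a finitely supported measure on $\R^d\times\R^{d'}$ with integer
weights and both marginals zero. Is
\[
\int f(x)g(y)\dd\sigma(x,y)\le C(d,d')\iint|x-x'|\,|y-y'|\dd\sigma(x,y)\dd\sigma(x',y')
\]
for all $1$-Lipschitz $f$ and $g$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Alexander}
R. Alexander, Geometric methods in the study of irregularities of distribution.
\emph{Combinatorica} \textbf{10} (1990), 115--136.

\bibitem{Allard}
W. K. Allard, On the first variation of a varifold.
\emph{Ann. of Math.} \textbf{95} (1972), 417--491.

\bibitem{Ball}
K. Ball, Eigenvalues of Euclidean distance matrices.
\emph{J. Approx. Theory} \textbf{68} (1992), 74--82.

\bibitem{Bottou}
L. Bottou, M. Arjovsky, D. Lopez-Paz and M. Oquab,
Geometrical insights for implicit generative modeling.
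\texttt{arXiv:1712.07822}.

\bibitem{BBM}
J. Bourgain, H. Brezis and P. Mironescu,
$H^{1/2}$ maps with values into the circle: minimal connections, lifting, and the
Ginzburg--Landau equation.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{99} (2004), 1--115.

\bibitem{BCL}
H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with defects.
\emph{Comm. Math. Phys.} \textbf{107} (1986), 649--705.

\bibitem{CFFM}
F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini,
Sharp rates of MMD empirical estimation with power kernels.
\texttt{arXiv:2605.18497}.

\bibitem{DS}
G. David and S. Semmes, \emph{Analysis of and on Uniformly Rectifiable Sets}.
Amer. Math. Soc., Providence, RI, 1993.

\bibitem{Janson}
S. Janson, On distance covariance in metric and Hilbert spaces.
\texttt{arXiv:1910.13358}.

\bibitem{Jones}
P. W. Jones, Rectifiable sets and the traveling salesman problem.
\emph{Invent. Math.} \textbf{102} (1990), 1--15.

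\bibitem{Lyons}
R. Lyons, Distance covariance in metric spaces.
\emph{Ann. Probab.} \textbf{41} (2013), 3284--3305.

\bibitem{Matousek}
J. Matou\v sek, \emph{Geometric Discrepancy}. Springer, Berlin, 1999.

\bibitem{MD}
T. Modeste and C. Dombry, Characterization of translation invariant MMD on
$\R^d$ and connections with Wasserstein distances.
\emph{J. Mach. Learn. Res.} \textbf{25} (2024).

\bibitem{NS}
A. Naor and G. Schechtman, Planar earthmover is not in $L_1$.
\emph{SIAM J. Comput.} \textbf{37} (2007), 804--826.

\bibitem{Rvachev}
V. A. Rvachev, Compactly supported solutions of functional-differential equations
and their applications.
\emph{Russian Math. Surveys} \textbf{45} (1990), no.~1, 87--120.

\bibitem{Schoenberg}
I. J. Schoenberg, Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.} \textbf{44} (1938), 522--536.

\bibitem{SR}
G. J. Sz\'ekely and M. L. Rizzo, Energy statistics: a class of statistics based
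on distances. \emph{J. Statist. Plann. Inference} \textbf{143} (2013), 1249--1272.

\bibitem{SRB}
G. J. Sz\'ekely, M. L. Rizzo and N. K. Bakirov, Measuring and testing dependence
by correlation of distances. \emph{Ann. Statist.} \textbf{35} (2007), 2769--2794.

\bibitem{Villani}
C. Villani, \emph{Optimal Transport: Old and New}. Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
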